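# Which Output Regularizers Become Robust to Label Noise?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output regularization is a common defense against label noise. Shoham, Avidor and Israel explained its success by showing that a regularized loss $l+\lambda g$ behaves like a robust loss as $\lambda\to\infty$. In this work we determine when this limit makes the *predictions* robust. For analytic, non-polynomial pairs with a nondegenerate regularizer, this happens exactly when $l+\lambda g$ is symmetric at some real, possibly negative, $\lambda$. In that case, on any finitely supported distribution, a finite coefficient makes a neural network exactly robust at all noise levels. In every other case a single ReLU unit can be made accurate on any closed set of (large coefficient, noise level) pairs and no better than guessing on any disjoint one, even if both sets reach $\lambda=\infty$. For cross entropy, label smoothing is the only regularizer of the first kind. For the entropy penalty, and for logit squeezing, there is one distribution on which, for every $\lambda\ge0$, the optimal linear classifier is at least 99% accurate without noise and at most 1% accurate with 1% noise.

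## 1 Introduction

Training labels are often wrong, and changing the loss is among the cheapest ways to limit the damage. A loss is called robust if minimizing it with noisy labels gives the same predictions as minimizing it with clean ones. We consider uniform label noise throughout.

**The Strong Regularization Limit:** Cross entropy is not robust, and it is often combined with a penalty $g$ on the outputs, such as label smoothing or the entropy penalty [7, 10]. Shoham et al. [12] proposed a reason why this helps. A large coefficient $\lambda$ pushes the outputs towards zero. There, $l+\lambda g$ resembles the linear *Multi-Category Unhinged* (MUH) loss plus a quadratic, which they proved robust on every family closed under scaling. For linear classifiers they showed that the normalized outputs converge in $L^2$ to those of this robust loss, and they gave a local version for smooth models.

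**From Outputs to Predictions:** This argument uses only the Hessian of $g$, so it treats all the usual regularizers alike. It leaves two questions open. Do the clean and noisy predictions eventually agree? For neural networks, do the clean and noisy global minimizers even approach each other?

Our main contribution is an exact criterion. If some loss on the line $\{l+\lambda g:\lambda\in\mathbb R\}$ is symmetric, asymptotical robustness improves to exact robustness at a finite coefficient (Theorem 1). Otherwise, polynomial pairs aside, both questions have a negative answer for a single ReLU unit. Moreover, the dependence of its accuracy on the coefficient and the noise level can be prescribed almost at will (Theorem 2). For the standard regularizers other than label smoothing, the predictions of linear classifiers fail in the same way (Theorem 3).

## 2 Notations and Preliminaries

Let $(X,Y)$ be a labeled example with $Y\in[C]$ and $C\ge2$. The noisy label $\bar Y$ equals $Y$ with probability $1-\rho$, and is otherwise uniform over the other classes, independently of $X$ given $Y$. We assume $0\le\rho<\rho_{\max}:=(C-1)/C$ and write $a=1-\rho/\rho_{\max}$.

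A *minimizer at* $(\lambda,\rho)$ is an output $Z=f(X)$ that minimizes $\mathrm E[l(Z,\bar Y)+\lambda g(Z)]$ over a family $\mathcal F$. Let $\operatorname{pred}(z)$ be the set of indices of the largest coordinates of $z$. As in [12], $l+\lambda g$ is *robust* at level $\rho$ if every minimizer at $(\lambda,\rho)$ has almost surely the same predictions as some minimizer at $(\lambda,0)$. *Accuracy* is measured against $Y$, with ties broken uniformly at random. A loss is *symmetric* if its sum over the labels does not depend on $z$.

Let $H=\{z\in\mathbb R^C:\sum_i z_i=0\}$ and $\operatorname{onehot}^\star(y)=\operatorname{onehot}(y)-1/C$. We make three standing assumptions.

1. The functions $l(\cdot,y)$ and $g$ are real analytic. They are unchanged when a constant is added to all coordinates, and when the classes are permuted. We therefore identify each output with its projection on $H$.
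2. We have $l\ge-B$ for some $B>0$, $\ l(0,y)=0$, and $\nabla l(0,y)=-\operatorname{onehot}^\star(y)$. The last equality is the gradient condition of [12].
3. On $H$ we have $g(z)=\frac12\|z\|^2+O(\|z\|^3)$, and $\inf_{\|z\|\ge r}g(z)>0$ for every $r>0$.

Up to additive constants and positive factors, which only rescale $\lambda$, these assumptions cover cross entropy, generalized and symmetric cross entropy, the mean absolute error and the focal loss. They also cover label smoothing, the entropy penalty and the squared norm of the centered logits.

Define
$$e(z)=\frac1C\sum_y l(z,y),\qquad s(z,y)=l(z,y)-e(z).$$
The function $e$ has no linear part, and by permutation invariance its quadratic part on $H$ is $\frac c2\|z\|^2$ for some $c$. Hence $h:=e-cg$ is $O(\|z\|^3)$, and
$$l+\lambda_*g\text{ is symmetric for some }\lambda_*\in\mathbb R\iff h\equiv0. \tag{1}$$

For $\lambda>-c$ put $\varepsilon=1/(\lambda+c)$ and $\tau=a\varepsilon$. Averaging over the noise shows that $\varepsilon$ times the noisy regularized risk is $\mathrm E[\varphi(Z,Y)]$, where
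$$\varphi=\varepsilon\,[\,a\,l+(1-a)e+\lambda g\,]=\tau s+g+\varepsilon h. \tag{2}$$

Finally, $g_k,h_k,e_k,s_k$ denote the homogeneous Taylor terms of degree $k$ at $0$, and $\gamma_k=g_k+\varepsilon h_k$.

## 3 Related Work

**Symmetric Losses:** Symmetric losses are robust on every family [3], and the square loss is robust on linear classifiers [9] and on families closed under scaling [12]. Lemire Paquin et al. [5] study the decomposition $l=s+e$ and show that it is unique up to constants.

**Strong Regularization:** Van Rooyen et al. [11] showed that a strong $\ell_2$ penalty on the parameters drives smooth convex potentials to the unhinged solution, and makes the hinge loss exactly robust. The corresponding limit for output penalties is due to [12], the work closest to ours. Beck et al. [1] proved that for Gaussian data the optimal linear direction does not depend on the convex logit penalty. We show that in the worst case the choice of penalty matters even in the limit.

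**Label Smoothing:** Smoothing and uniform noise combine into a single effective smoothing rate, an identity exploited by Lukasik et al. [7] and Wei et al. [13]. Theorem 1 combines this known identity with o-minimality, a tool used for neural networks by, among others, Ji and Telgarsky [4].

**Negative Results:** Long and Servedio [6] showed that noise can reduce any convex potential to guessing, and Mansour et al. [8] extended this to further losses. Their distribution is chosen after the loss and the noise level. Ours controls a whole ray of losses at all noise levels together, although the ray tends to a robust loss. In exchange, our examples are neither planar nor separable. Putting much of the mass near the origin is a device we borrow from [6].

## 4 Regularizers That Symmetrize the Loss

We first name the property that the limit $\lambda\to\infty$ is meant to deliver.

**Definition 1.** The pair $(l,g)$ is *eventually robust* on $\mathcal F$ if for every finitely supported distribution there is $\lambda_1$ such that $l+\lambda g$ is robust for all $\lambda\ge\lambda_1$ and all $\rho<\rho_{\max}$.

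Call a set *definable* if it is first-order definable over the reals using arithmetic, order, $\exp$, and real analytic functions restricted to compact boxes. By a theorem of van den Dries and Miller [2], every definable subset of $\mathbb R$ is a finite union of points and intervals.

We call $\mathcal F$ *tame* if it contains the zero function and $\{(f(x_1),\dots,f(x_n)):f\in\mathcal F\}$ is definable for all $x_1,\dots,x_n$. This includes every fixed architecture that is built from arithmetic, $\max$, $\exp$, $\log$ and square roots and ends with a linear layer.

**Theorem 1.** *If $l+\lambda_*g$ is symmetric for some $\lambda_*\in\mathbb R$, then $(l,g)$ is eventually robust on every tame family.*

*Proof.* Let $x_1,\dots,x_n$ be the support of $X$, and let $p>0$ be the smallest of their probabilities. If $\|f(x_i)\|>1$ for some $i$, the risk of $f$ is at least $-B+\lambda p\inf_{\|z\|\ge1}g$. For large $\lambda$ and every $\rho$, this exceeds the risk of the zero function. We may therefore minimize over the definable set $V$ of attainable output tuples that lie in the unit balls.

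By (1) and (2), the objective on $V$ is $\mathrm E[\tau s(Z,Y)+g(Z)]$. It is a definable function of $\tau$ and the tuple, and it depends on $(\lambda,\rho)$ only through $\tau$.

There are finitely many patterns $(\operatorname{pred}f(x_i))_{i\le n}$. For each pattern, the set of $\tau>0$ at which some minimizer has that pattern is definable. Hence there is $\tau_0>0$ such that each of these sets either contains $(0,\tau_0)$ or is disjoint from it. Once $\lambda+c>1/\tau_0$, both the clean value $\tau=\varepsilon$ and the noisy value $\tau=a\varepsilon$ lie in $(0,\tau_0)$. The clean and noisy minimizers then have the same set of patterns. ∎

## 5 Failure in the Limit

When $h\not\equiv0$, the objective (2) has two small parameters, $\varepsilon$ and $\tau=a\varepsilon$. Its leading part is a least-squares problem, and ties in that problem are broken by higher-order terms. These terms can compete. For example, $\tau^{10}$ and $\tau^8\varepsilon^2$ vanish at the same speed as $\lambda\to\infty$, but their ratio is $a^2$. We will construct distributions on which the lower-order terms cancel and such ratios decide the prediction.

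In the next two theorems, the conclusions refer to points with $\lambda<\infty$ and $\rho<\rho_{\max}$. The proofs are in the appendix.

**Theorem 2.** *Assume that $h\not\equiv0$ and that $g$ and $e$ are not both polynomials. For every $\delta\in(0,1)$ there is $\lambda_0\ge0$ with the following property. For any disjoint closed sets*
$$K_+,K_-\subseteq[\lambda_0,\infty]\times[0,\rho_{\max}]$$
*there is a finitely supported distribution on some $\mathbb R^d\times[C]$ such that, for the family*
$$\{x\mapsto v\max(w^Tx,0):\ v\in\mathbb R^C,\ w\in\mathbb R^d\},$$
*minimizers exist for all $\lambda\ge\lambda_0$ and all $\rho$, and:*

1. *every minimizer $Z_+$ at a point of $K_+$ has accuracy at least $1-\delta$;*
2. *every minimizer $Z_-$ at a point of $K_-$ has accuracy at most $1/C+\delta$;*
3. *any two such minimizers satisfy*
$$\left\|\frac{Z_+}{\|Z_+\|_{L^2}}-\frac{Z_-}{\|Z_-\|_{L^2}}\right\|_{L^2}=\sqrt2 .$$

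Taking $K_+=[\lambda_0,\infty]\times\{0\}$ and $K_-=[\lambda_0,\infty]\times\{\rho\}$ with $\rho>0$, we see that the clean and noisy minimizers can stay orthogonal however large $\lambda$ is. Together with Theorem 1, this choice gives our characterization.

**Corollary 1.** *If $g$ and $e$ are not both polynomials, the following are equivalent:*

1. *$l+\lambda_*g$ is symmetric for some $\lambda_*\in\mathbb R$;*
2. *$(l,g)$ is eventually robust on every tame family;*
3. *$(l,g)$ is eventually robust on a single ReLU unit, in every input dimension.*

Some condition excluding polynomials is needed. Take $l=-z_y+\|z\|^4$ and $g=\frac12\|z\|^2$ on $H$. Rescaling the outputs by $a/\lambda$ leaves the single parameter $a^2/\lambda^3$, so the proof of Theorem 1 applies to every tame family closed under scaling.

For linear classifiers and convex $l$, the normalized outputs do converge [12]. The next theorem shows that this convergence does not pass to the predictions.

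**Theorem 3.** *Assume that the two hypotheses of Theorem 2 hold for the restrictions of $h,g,e$ to the line spanned by $\operatorname{onehot}^\star(1)$. Then Theorem 2 holds for the linear family $\{x\mapsto Wx\}$, with $\mathrm E[XX^T]$ positive definite and with items 1–3 replaced by the following: every minimizer has accuracy at least $1-\delta$ on $K_+$ and at most $\delta$ on $K_-$.*

For $C=2$ this line is all of $H$, so linear classifiers may replace the ReLU unit in Corollary 1.

## 6 Softmax Cross Entropy

For cross entropy and $z\in H$ we have
$$s(z,y)=-z_y,\qquad e(z)=\log\Big(\frac1C\sum_i\exp z_i\Big),\qquad c=\frac1C .$$
Thus $s$ is the MUH loss. On every line through the origin, $e$ is strictly convex and grows linearly, so it is not a polynomial there. With $p=\operatorname{softmax}(z)$, the three standard regularizers are as follows.

| Regularizer | $g(z)$ | $\gamma_k$ for $k\ge3$ |
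|---|---|---|
| Label smoothing | $Ce(z)$ | $Ce_k$ |
| Entropy penalty | $C\sum_ip_i\log(Cp_i)$ | $\big(C(k-1)-(k-2)\varepsilon\big)e_k$ |
| Logit squeezing | $\frac12\lVert z\rVert^2$ | $\varepsilon e_k$ |

The second row follows from $\sum_ip_i\log(Cp_i)=\langle z,\nabla e(z)\rangle-e(z)$. All three regularizers have the same Hessian at $0$, so the limit of [12] does not distinguish them.

**Corollary 2.** *Let $l$ be cross entropy. Under the standing assumptions, $(l,g)$ is eventually robust on every tame family if and only if $g$ is label smoothing. For the entropy penalty and for logit squeezing, Theorems 2 and 3 hold with $\lambda_0=0$.*

**No Coefficient Helps:** Fix either of these last two penalties and $\delta<1/2$, and take
$$K_+=[0,\infty]\times\{0\},\qquad K_-=[0,\infty]\times[\delta,\rho_{\max}].$$
We obtain one distribution on which, for all $\lambda\ge0$, the optimal linear classifier has accuracy at least $1-\delta$ without noise and at most $\delta$ at every noise level $\rho\ge\delta$.

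**Regularization Can Cause the Failure:** Now add $[0,1]\times[0,\rho_{\max}]$ to $K_+$ and restrict $K_-$ to $\lambda\ge2$. On the resulting distribution, plain cross entropy is accurate at every noise level. Every $\lambda\ge2$ remains accurate on clean labels but fails at every $\rho\ge\delta$.

## 7 Conclusion

We determined when strong output regularization yields robust predictions. Approaching a robust loss is not enough: outside the polynomial case, the line $l+\lambda g$ must pass through a symmetric loss. For cross entropy this singles out label smoothing.

These are worst-case results about exact minimizers of the risk averaged over the noise. Our examples are tuned so that the limiting least-squares problem has a tie, and we do not bound their dimension. The threshold in Theorem 1 may depend on the distribution and the family, and we have not treated infinite support.

## References

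[1] A. Beck, Y. Bar-Sinai, N. Levi. The implicit bias of logit regularization. arXiv:2602.12039, 2026.

[2] L. van den Dries, C. Miller. On the real exponential field with restricted analytic functions. *Israel J. Math.* 85, 1994.

[3] A. Ghosh, H. Kumar, P. S. Sastry. Robust loss functions under label noise for deep neural networks. *AAAI*, 2017.

[4] Z. Ji, M. Telgarsky. Directional convergence and alignment in deep learning. *NeurIPS*, 2020.

[5] A. Lemire Paquin, B. Chaib-Draa, P. Giguère. Symmetrization of loss functions for robust training of neural networks in the presence of noisy labels. arXiv:2605.20347, 2026.

[6] P. M. Long, R. A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning* 78, 2010.

[7] M. Lukasik, S. Bhojanapalli, A. K. Menon, S. Kumar. Does label smoothing mitigate label noise? *ICML*, 2020.

[8] Y. Mansour, R. Nock, R. C. Williamson. What killed the convex booster? arXiv:2205.09628, 2022.

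[9] N. Manwani, P. S. Sastry. Noise tolerance under risk minimization. *IEEE Trans. Cybernetics* 43, 2013.

[10] G. Pereyra, G. Tucker, J. Chorowski, Ł. Kaiser, G. Hinton. Regularizing neural networks by penalizing confident output distributions. arXiv:1701.06548, 2017.

[11] B. van Rooyen, A. K. Menon, R. C. Williamson. Learning with symmetric label noise: The importance of being unhinged. *NeurIPS*, 2015.

[12] N. Shoham, T. Avidor, N. Israel. An exploration into why output regularization mitigates label noise. arXiv:2104.12477, 2021.

[13] J. Wei, H. Liu, T. Liu, G. Niu, M. Sugiyama, Y. Liu. To smooth or not? When label smoothing meets noisy labels. *ICML*, 2022.

## A Proofs

Fix $\delta$ and put $M=4/\delta$. We use a coefficient $\lambda_0\ge0$ with $\lambda_0+c>0$ for which $G=e+\lambda_0g$ satisfies
$$G>0\text{ on }H\setminus\{0\},\qquad\liminf_{\|z\|\to\infty}G(z)>8MB+8. \tag{3}$$
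Every large $\lambda_0$ qualifies. Indeed, $|e|$ is at most a multiple of $g$ near $0$, while away from $0$ we have $e\ge-B$ and $g$ is bounded below by a positive constant.

Let $\varepsilon_0=1/(\lambda_0+c)$. Through the homeomorphism $(\lambda,\rho)\mapsto(\varepsilon,a)$ we regard $K_\pm$ as subsets of $[0,\varepsilon_0]\times[0,1]$. For $\lambda\ge\lambda_0$, equation (2) gives
$$\varphi(z,y)\ge\varepsilon\min_{y'}l(z,y')\ge-\varepsilon B,\qquad\frac1C\sum_y\varphi(z,y)\ge\varepsilon G(z). \tag{4}$$

**Blocks:** Our distributions are assembled from one-dimensional pieces with prescribed moments. Fix $N\ge3$ and distinct $t_1,\dots,t_N\in[1,2]$. The matrix $(t_j^k)_{j,k=1}^N$ is invertible, so weights at these points can be given any moments of orders $1,\dots,N$.

Start from positive weights whose second moment is $1$, and call their first moment $m_1$. By continuity there is a nonempty open set $\mathcal M$ of vectors $m=(m_3,\dots,m_N)$ for which the weights $p_j$ with moments $(m_1,1,m_3,\dots,m_N)$ are positive. We set $m_2=1$ and note that $\frac14\le\sum_jp_j\le1$. For a small $\kappa>0$, let $q_j$ and $q_j'=O(\kappa)$ be the signed weights with moments $(1,0,\dots,0)$ and $(\kappa,\kappa^2,\dots,\kappa^N)$ respectively.

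For $b\in H$ and $m\in\mathcal M$ we define two measures on $(0,2]\times[C]$.

- The *light block* $(b,m)$ has mass $p_j/C+\kappa q_jb_y$ at $(t_j,y)$.
- The *heavy block* $(b,m)$ is the light block with a *heavy atom* of mass $M$ added at $(\kappa,1)$, and with mass $Mq_j'$ subtracted at each $(t_j,1)$.

For small $\kappa$ all masses are positive, and the mass outside the heavy atom is at most $1+O(\kappa)$. The *risk* of a block is $R(z)=\int\varphi(tz,y)$, for $z\in H$.

We write $\theta=\kappa\tau$. Only finitely many parameters $(b,m)$ will be used, and $\kappa$ is chosen last. Constants in $O(\cdot)$ never depend on $\kappa$, on $(\varepsilon,a)\in(0,\varepsilon_0]\times(0,1]$, or on the unit vector $v$ below.

**Lemma 1.** *There are $r,\eta>0$ such that the following hold for all small $\kappa$, all $(\varepsilon,a)$, and both kinds of block.*

*(a) For $\|z\|\le r$ we have $\nabla^2R\succeq\frac12\,\mathrm{Id}$ and*
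$$R(z)=-\theta\langle b,z\rangle+\tfrac12\|z\|^2+\sum_{k=3}^Nm_k\gamma_k(z)+O(\|z\|^{N+1}),$$
*where the remainder has gradient $O(\|z\|^N)$.*

*(b) For $\|z\|\ge r$ we have $R(z)\ge\eta\varepsilon$.*

*Proof.* (a) For $1\le k\le N$, the $k$-th moment of either block on label $y$ is $m_k/C+\kappa b_y\mathbf 1_{k=1}$. The degree-$k$ term of $\varphi(\cdot,y)$ is $\tau s_k(\cdot,y)+\gamma_k$. Also $\varphi(0,y)=0$ and
$$\sum_ys_k(z,y)=0,\qquad s_1(z,y)=-z_y,\qquad\gamma_1=0,\qquad\gamma_2=\tfrac12\|z\|^2.$$
This gives the Taylor polynomial of $R$. The derivatives of $R$ up to order $N+1$ are uniformly bounded on the unit ball, because $\tau\le\varepsilon\le\varepsilon_0$ and the total mass is bounded. Taylor's theorem gives the remainder estimates and $\nabla^2R=\mathrm{Id}+O(\|z\|)$, which fixes $r$.

(b) By (3), $G$ is bounded below by a positive constant on $\|z\|\ge r$. The mass at $(t_j,y)$ is $(1+O(\kappa))p_j/C$. Since $\varphi+\varepsilon B\ge0$, it follows from (4) that the atoms at $t_j$ contribute at least
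$$\varepsilon p_j\big[(1-O(\kappa))(G(t_jz)+B)-(1+O(\kappa))B\big]\ge\tfrac12\varepsilon p_jG(t_jz).$$
Summing over $j$ gives at least $\frac\varepsilon8\inf_{\|z'\|\ge\|z\|}G(z')$.

Choose $r'>r$ such that $G>8MB+8$ for $\|z\|\ge r'$. The heavy atom contributes at least $-\varepsilon MB$, so $R\ge\varepsilon$ for $\|z\|\ge r'$. For $r\le\|z\|\le r'$ it contributes at least $\varepsilon M\min_yl(\kappa z,y)\ge-\varepsilon\,O(\kappa)$. This proves (b) for small $\kappa$. ∎

For a unit vector $v\in H$ and a multi-index $\nu=(\nu_3,\nu_4,\dots)$, define
$$\chi_k=\tau^{k-2}\gamma_k(v),\qquad\chi^\nu=\prod_k\chi_k^{\nu_k},\qquad n(\nu)=2+\sum_k(k-2)\nu_k .$$

**Lemma 2.** *The function $u\mapsto R(uv)$ on $\mathbb R$ has a unique minimizer $u(v)$, which has the sign of $\langle b,v\rangle$. If $\langle b,v\rangle\le0$, its unique minimizer on $[0,\infty)$ is $0$. Let $F(v)=R(u(v)v)$. There are nonzero numerical constants $\Lambda_\nu$, with $\Lambda_0=\frac12$, such that*
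$$u(v)=\tau\sum_{n(\nu)\le N}n(\nu)\Lambda_\nu\,(\kappa\langle b,v\rangle)^{n(\nu)-1}m^\nu\chi^\nu+O(\theta^N),$$
$$F(v)=-\tau^2\sum_{n(\nu)\le N}\Lambda_\nu\,(\kappa\langle b,v\rangle)^{n(\nu)}m^\nu\chi^\nu+O(\theta^{N+1}).$$

*Proof.* Put $\beta=\theta\langle b,v\rangle$. By Lemma 1, the function is positive for $|u|\ge r$ and strongly convex on $[-r,r]$. At $0$ it has value $0$ and derivative $-\beta$. This proves the first two claims.

Let $\psi(u)=R(uv)+\beta u$. For $|\beta'|\le|\beta|$, the equation $\psi'(u)=\beta'$ has a unique solution $u_{\beta'}\in[-r,r]$, and $|u_{\beta'}|\le2|\beta'|$. Moreover,
$$\psi'(u)=uf(u)+O(|u|^N),\qquad f(u)=1+\sum_{k=3}^Nk\,m_k\gamma_k(v)u^{k-2}.$$
By Lagrange inversion, with $[u^i]$ denoting the coefficient of $u^i$,
$$u_{\beta'}=\sum_{n=2}^N\frac{\beta'^{\,n-1}}{n-1}\,[u^{n-2}]f(u)^{1-n}+O(|\beta'|^N).$$
The monomial $\prod_k(m_k\gamma_k)^{\nu_k}$ occurs only for $n=n(\nu)$, and its coefficient is
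$$n\Lambda_\nu:=\frac1{n-1}\binom{1-n}{|\nu|}\frac{|\nu|!}{\prod_k\nu_k!}\prod_kk^{\nu_k}\neq0,$$
where $|\nu|=\sum_k\nu_k$. Setting $\beta'=\beta$ gives the first expansion. The second follows from $F(v)=-\int_0^\beta u_{\beta'}\,d\beta'$. ∎

Call a function of $(v,\varepsilon,a)$ *admissible* if it is a finite sum $D=\sum_\nu P_\nu(v)\chi^\nu$, where each $P_\nu$ is a homogeneous polynomial of degree $n(\nu)$ on $H$. The next lemma shows that signed combinations of blocks reproduce any admissible function.

**Lemma 3.** *Let $D$ be admissible, with $n(\nu)<N$ in all its terms. In each of the following, the finitely many block parameters do not depend on $\kappa$, and the numbers $\omega_i=O(\kappa)$ do not depend on $(v,\varepsilon,a)$.*

*(a) For every nonempty open $U\subseteq H$ there are $(b^{(i)},m^{(i)})\in U\times\mathcal M$ and $\omega_i$ such that the corresponding blocks, light or heavy, satisfy*
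$$\sum_i\omega_iF_i(v)=\kappa^N\tau^2\big(D+O(\kappa\tau^{N-1})\big).$$

*(b) For every unit $v_0\in H$ there are blocks $(v_0,m^{(i)})$ and $\omega_i$ such that*
$$\sum_i\omega_iu_i(v_0)=\kappa^{N-1}\tau\big(D|_{v=v_0}+O(\kappa\tau^{N-1})\big).$$

*Proof.* Set $P_\nu=0$ for the terms absent from $D$. By Lemma 2, part (a) follows if
$$\sum_i\omega_i\langle b^{(i)},v\rangle^{n(\nu)}(m^{(i)})^\nu=-\kappa^{N-n(\nu)}P_\nu(v)/\Lambda_\nu\qquad\text{whenever }n(\nu)\le N .$$
In orthonormal coordinates on $H$, these identities prescribe the $\omega$-weighted sums of the monomials $b^\alpha m^\nu$ with $|\alpha|=n(\nu)$. Distinct monomials are linearly independent on the open set $U\times\mathcal M$. We can therefore choose points at which their evaluation matrix is invertible. All right-hand sides are $O(\kappa)$, and hence so is the solution $\omega$.

For (b), solve $\sum_i\omega_i(m^{(i)})^\nu=\kappa^{N-n(\nu)}P_\nu(v_0)/(n(\nu)\Lambda_\nu)$ in the same way. ∎

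The hypothesis $h\not\equiv0$ enters only through the following lemma.

**Lemma 4.** *Under the hypotheses of Theorem 2, there are $\varepsilon_*>0$, a unit vector $v_0$, and a compact neighborhood $\mathcal N$ of $v_0$ in the unit sphere of $H$ on which $\operatorname{pred}=\{1\}$, with the following property. For any disjoint closed $K_\pm\subseteq[0,\varepsilon_*]\times[0,1]$ there are an admissible $D$, an integer $L\ge1$ and $c_0>0$ such that*
$$\pm D\ge c_0\tau^L\quad\text{on }\mathcal N\times K_\pm. \tag{5}$$
*Under the hypotheses of Theorem 3, the same holds with $v_0$ the unit vector along $\operatorname{onehot}^\star(1)$ and with $\mathcal N=\{v_0\}$.*

*Proof.* *Step 1: two functions of different orders in $\varepsilon$.* Some $h_k$ with $k\ge3$ is nonzero. Since $g$ and $h$ are not both polynomials, $\gamma_j\not\equiv0$ for some $j\ge3$ with $j\ne k$. Let $\mathcal A$ be the algebra generated by $\chi_j^2$, $\chi_k^2$ and the even polynomials in $v$. With $J=2(j-2)(k-2)$, write
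$$\chi_j^{2(k-2)}=\tau^JA,\qquad\chi_k^{2(j-2)}=\tau^JA'.$$
Each of $A,A'$ is a nonzero polynomial in $\varepsilon$ whose coefficients are homogeneous in $v$ of one even degree. Their degrees in $\varepsilon$ differ, since the first is $0$ or $2(k-2)$ and the second is $2(j-2)$.

Swap the names if necessary so that the order of vanishing $i$ of $A$ at $\varepsilon=0$ is at most that of $A'$. If the orders are equal, replace $A'$ by $A_iA'-A_i'A$, where the subscript denotes the coefficient of $\varepsilon^i$. The result is nonzero because the degrees differ. Now $A'$ has some order $i'>i$, and we multiply it by its own lowest coefficient.

The lowest coefficients of $A$ and $A'$ are now squares of nonzero homogeneous polynomials. Choose a unit $v_0$ with $\operatorname{pred}(v_0)=\{1\}$ at which neither vanishes. We have obtained $S,T\in\mathcal A$, with $S$ a positive even power of $\chi_j$ or $\chi_k$, of the form
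$$S=\tau^J\varepsilon^i\alpha(v,\varepsilon),\qquad T=\tau^J\varepsilon^{i'}\alpha'(v,\varepsilon),\qquad i<i'.$$
For small $\mathcal N$ and $\varepsilon_*$, the set $\mathcal N$ contains no antipodal pair, and
$$\alpha,\alpha'>0\quad\text{and}\quad\varepsilon^{i'-i}\alpha'/\alpha\text{ is strictly increasing in }\varepsilon\quad\text{on }\mathcal N\times[0,\varepsilon_*]. \tag{6}$$

*Step 2: coordinates that survive the limit.* Since $\tau=a\varepsilon$, the ratios
$$\xi=\frac TS=\varepsilon^{i'-i}\frac{\alpha'}\alpha,\qquad\zeta=\frac{S^{J+i'}}{T^{J+i}}=a^{J(i'-i)}\frac{\alpha^{J+i'}}{\alpha'^{\,J+i}}$$
extend continuously to the compact set $\mathcal N\times[0,\varepsilon_*]\times[0,1]$. On this set the even polynomials determine $v$, then $\xi$ determines $\varepsilon$, and then $\zeta$ determines $a$. By Urysohn's lemma and the Stone–Weierstrass theorem, there is a polynomial $\Pi(v,\xi,\zeta)$, even in $v$, with $\pm\Pi\ge1$ on $\mathcal N\times K_\pm$.

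*Step 3: clearing denominators.* For large $L_1$ we have $(ST)^{L_1}\Pi\in\mathcal A$. Put $D=S^{L_2}(ST)^{L_1}\Pi$. In each of its terms $P_\nu(v)\chi^\nu$, the polynomial $P_\nu$ is even and $n(\nu)$ is even. Increasing $L_2$ increases $n(\nu)$ without changing the coefficient polynomial, so we may assume $\deg P_\nu\le n(\nu)$. Multiplying the homogeneous parts of $P_\nu$ by powers of $\|v\|^2=1$ makes $D$ admissible. Finally, (5) follows from (6) and $\varepsilon\ge\tau$.

For the last claim of the lemma, run the same argument with all polynomials restricted to the line $\mathbb Rv_0$. ∎

### Proof of Theorem 2

Take $v_0,\mathcal N,\varepsilon_*$ from Lemma 4, and take $\lambda_0$ satisfying (3) and $\varepsilon_0\le\varepsilon_*$. Given $K_\pm$, take $D$ as in (5). Choose $N\ge3$ larger than $L$ and than every $n(\nu)$ in $D$. Then for small $\kappa$,
$$D+O(\kappa\tau^{N-1})\ \text{ has sign }\pm\text{ on }\mathcal N\times K_\pm\text{ wherever }\tau>0. \tag{7}$$

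*Two competing directions.* The sum of $\langle v_0,\pi v_0\rangle$ over all permutations $\pi$ is $0$, so $\langle v_0,\pi v_0\rangle<0$ for some $\pi$. Write $t_+=\max(t,0)$ and let
$$\Gamma_b(v)=\langle b,v\rangle_+^2+\langle\pi b,v\rangle_+^2 .$$
On the unit sphere, $\Gamma_{v_0}$ equals $1$ at $v_0$ and $\pi v_0$ and is smaller elsewhere. This is clear if at most one of the two inner products is positive. If both are, call them $x$ and $y$. Then
$$x^2+y^2\le\|xv_0+y\,\pi v_0\|<\sqrt{x^2+y^2},$$
so $x^2+y^2<1$.

Shrink $\mathcal N$ and then choose a small open ball $U$ around $v_0$. By continuity and compactness we can ensure that, for some $\eta'>0$ and every $b\in U$:

- for $v\in\mathcal N$, we have $\langle b,v\rangle>0$, $\ \langle\pi b,v\rangle<0$ and $\langle b,\pi v\rangle<0$;
- for unit $v\notin\mathcal N\cup\pi\mathcal N$, we have $\Gamma_b(v)\le\Gamma_b(v_0)-\eta'$.

*The distribution.* Take $(b^{(i)},m^{(i)})$ and $\omega_i$, for $i\le I$, from Lemma 3(a), and let $d=2I$. On the $i$-th coordinate axis place the heavy block $(b^{(i)},m^{(i)})$. On axis $I+i$ place the light block $(\pi b^{(i)},m^{(i)})$, multiplied by $1+\omega_i$. Normalize the total mass, which does not affect the minimizers. The heavy atoms all have label $1$, and together they have probability at least $M/(M+4)\ge1-\delta$.

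*Locating the minimizers.* We may take $v$ to be a unit vector of $H$ and absorb its scale into $w$. At position $t$ on axis $i$ the output is $t(w_i)_+v$, and the numbers $(w_i)_+$ range independently over $[0,\infty)$. Let $\Phi(v)$ be the minimum over $w$ of the weighted sum of the block risks. By Lemma 1 we may restrict to $(w_i)_+\le r$, so $\Phi$ is continuous and attains its minimum. By Lemma 2,
$$\Phi(v)=-\frac{\theta^2}2\sum_{i\le I}\Gamma_{b^{(i)}}(v)+O(\kappa\theta^2).$$
For small $\kappa$, all minimizers of $\Phi$ therefore lie in $\mathcal N\cup\pi\mathcal N$.

*Comparing the two directions.* Let $v\in\mathcal N$. In direction $v$, the optimal output is nonzero on the first $I$ axes and zero on the others. In direction $\pi v$ the reverse holds. Each $\gamma_k$ is permutation invariant, so by Lemma 2 the light block $(\pi b^{(i)},m^{(i)})$ has optimal value $F_i(v)+O(\theta^{N+1})$ in direction $\pi v$. Hence
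$$\Phi(\pi v)-\Phi(v)=\sum_i\omega_iF_i(v)+O(\theta^{N+1})=\kappa^N\tau^2\big(D+O(\kappa\tau^{N-1})\big).$$

By (7), on $K_+$ every minimizer has its direction in $\mathcal N$, and so predicts class $1$ at all heavy atoms. On $K_-$ every minimizer has its direction in $\pi\mathcal N$, and so outputs $0$ at all heavy atoms. This proves items 1 and 2. The two kinds of minimizer are nonzero and have disjoint supports, which proves item 3. ∎

### Proof of Theorem 3

Choose $\lambda_0$, $D$ and $N$ as before, now with $v_0$ along $\operatorname{onehot}^\star(1)$ and $\mathcal N=\{v_0\}$. Take $m^{(i)}$ and $\omega=(\omega_1,\dots,\omega_I)$ from Lemma 3(b), and let $d=I$.

*The distribution.* On axis $i$ place the light block $(v_0,m^{(i)})$, with risk $R_i$. Also take a heavy block with $b=0$ and any $m\in\mathcal M$, with risk $R_0$. Multiply it by $I$ and place each of its atoms $(t,y)$ at $(t\omega,y)$. After normalization, the heavy atom has probability at least $1-\delta$. Every axis carries mass, so $\mathrm E[XX^T]$ is positive definite.

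*Locating the minimizer.* If $z_1,\dots,z_I\in H$ are the centered columns of $W$, the risk is a positive multiple of
$$\Psi=\sum_{i\le I}R_i(z_i)+I\,R_0\Big(\sum_i\omega_iz_i\Big).$$
Lemma 1 gives $R_0\ge0$ and $R_i\ge-\theta^2$ everywhere. If some $\|z_i\|\ge r$, then $\Psi\ge\eta\varepsilon-I\theta^2>0=\Psi(0)$ for small $\kappa$. So the minimum is attained, and only where all $\|z_i\|<r$.

In that region $\|\sum_i\omega_iz_i\|<r$, because $\omega=O(\kappa)$. Thus $\Psi$ is strictly convex there, and its minimizer is unique. All blocks are invariant under the permutations that fix class $1$, so this minimizer has the form $z_i=\hat u_iv_0$.

*The output at the heavy atom.* Put $\hat u_0=\sum_i\omega_i\hat u_i$ and $f_i(u)=R_i(uv_0)$. Stationarity gives
$$f_i'(\hat u_i)=-I\omega_if_0'(\hat u_0)\qquad(1\le i\le I).$$
We have $f_i'(u_i(v_0))=0$ and $f_0'(0)=0$, and all second derivatives are positive on $[-r,r]$. By the mean value theorem, $\hat u_i-u_i(v_0)=-c_i\omega_i\hat u_0$ for some $c_i>0$. Multiplying by $\omega_i$ and summing yields
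$$\Big(1+\sum_ic_i\omega_i^2\Big)\hat u_0=\sum_i\omega_iu_i(v_0)=\kappa^{N-1}\tau\big(D+O(\kappa\tau^{N-1})\big).$$
By (7), $\hat u_0$ has sign $\pm$ on $K_\pm$. The output at the heavy atom is $\kappa\hat u_0v_0$. Its first coordinate is therefore the unique largest one on $K_+$ and the unique smallest one on $K_-$. ∎

### Proof of Corollary 2

Since $e$ is not a polynomial, Corollary 1 applies, and $h\equiv0$ means $g=Ce$. This proves the first claim.

For the second, $\lambda_0=0$ satisfies (3), because $e$ is positive on $H\setminus\{0\}$ and tends to infinity. Then $\varepsilon_0=C$. It remains to find $S$ and $T$, as in Step 1 of Lemma 4, that satisfy (6) with $\varepsilon_*=C$.

Let $v_0$ be the unit vector along $\operatorname{onehot}^\star(1)$. Since $e$ is not a polynomial on $\mathbb Rv_0$, there are $3\le j<k$ such that $e_j$ and $e_k$ have no zero on a small neighborhood $\mathcal N$ of $v_0$. Take $S=\chi_k^{2(j-2)}$.

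*Logit squeezing.* Take $T=\chi_j^{2(k-2)}$. Then $i=2(j-2)<i'=2(k-2)$, and $\alpha,\alpha'$ are positive functions of $v$ alone. So (6) holds.

*Entropy penalty.* With $\sigma=1-\varepsilon/C\in[0,1]$ we have $\gamma_n=Ce_n\,(1+(n-2)\sigma)$ for $n\ge3$. Define
$$Q(\sigma)=\frac{(1+(j-2)\sigma)^{2(k-2)}}{(1+(k-2)\sigma)^{2(j-2)}}.$$
For $\sigma\in(0,1]$,
$$(\log Q)'(\sigma)=J\left[\frac1{1+(j-2)\sigma}-\frac1{1+(k-2)\sigma}\right]>0.$$
Let $E=(Ce_j)^{2(k-2)}$ and $E'=(Ce_k)^{2(j-2)}$, and take
$$T=Q(1)\,E\,S-E'\chi_j^{2(k-2)}=E\,S\,\big(Q(1)-Q(\sigma)\big).$$
Here $i=0$, and $i'=1$ because $Q'(1)>0$. The factor $Q(1)-Q(\sigma)$ is strictly increasing in $\varepsilon$ on $[0,C]$, so (6) holds again.

In both cases Steps 2 and 3 of Lemma 4, and the proofs of Theorems 2 and 3, now apply with $\lambda_0=0$. ∎
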